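# Risk lower bounds for mixture density estimation in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far risk bounds for the Maximum Likelihood Estimator (MLE) of a mixture can be freed from the number of components $k$. Our example is the class of Gaussian mixtures on $\mathbb R^d$ with identity covariance and means in a ball of fixed radius $M$, with the target in the class. Put $B=e^{M\sqrt d}$. If $\log B/\log n$ has a finite positive limit and $k\ge n^{1/3}$, we prove that the worst-case Kullback–Leibler risk of the $k$-component MLE is $n^{-2/3}+\min(k,B,n)/n$, up to a factor $n^{o(1)}$. The same holds for Gaussians truncated to a suitable ball. There the term $k/n$ of Li and Barron, which Rakhlin, Panchenko and Mukherjee removed for densities with fixed bounds, is the true risk until $k$ reaches $n$ or the upper bound on the densities. For an arbitrary sequence of dimensions, we also prove that the MLE over all mixing distributions on the ball is uniformly consistent if and only if $e^{M\sqrt d}=o(n)$.

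**Mathematics Subject Classification.** 62G07, 62G20, 62C20.

**Keywords and phrases.** Gaussian mixtures, maximum likelihood, lower bounds, Rademacher processes.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations with density $f$. We write $P$ for their law and $P_n$ for their empirical measure. Given a base class $\mathcal H=\{\phi_\theta:\theta\in\Theta\}$ and a probability measure $G$ on $\Theta$, put $f_G=\int\phi_\theta\,G(d\theta)$. Let $\mathcal C=\mathcal C_\infty$ be the set of all these mixtures, and $\mathcal C_k$ the set of those for which $G$ is supported on at most $k$ points. Errors are measured by
$$D(f\|g)=\int f\log\frac fg\qquad\text{and}\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2\le D(f\|g).$$

For smoothly parametrized classes with bounded density ratios, Li and Barron [13] bounded the excess risk of the MLE over $\mathcal C_k$, and of a greedy version of it, by a multiple of $1/k+k\log n/n$. Rakhlin, Panchenko and Mukherjee replaced the second term by one that does not involve $k$.

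**Theorem 1.1** ([15]). *Suppose that $f$ and all $\phi_\theta$ take values in $[a,b]$, where $a>0$. Then both estimators satisfy*
$$\mathbb E D(f\|\hat f_k)-\inf_{g\in\mathcal C}D(f\|g)\le\frac{c_1}k+\frac{c_2}{\sqrt n}\,\mathbb E\int_0^b\log^{1/2}\mathcal D(\mathcal H,\epsilon,d_n)\,d\epsilon .$$
*Here $c_1,c_2$ depend on $a,b$, and $\mathcal D$ is the covering number in the distance $d_n$ of $L^2(P_n)$.*

The authors of [15] conclude that adding components does not worsen their estimation bound. In their Remark 2.5 they propose to apply it to Gaussian classes that grow with $n$. The constants then deteriorate with $a$ and $b$, and one would like to know whether this reflects the estimator or only the proof.

We answer this question for
$$\Theta=\{\theta\in\mathbb R^d:|\theta|\le M\},\qquad\phi_\theta(x)=\exp(\theta\cdot x-|\theta|^2/2).$$
Thus $\phi_\theta$ is the density of $N(\theta,I_d)$ with respect to the standard Gaussian measure $\gamma$. The radius $M>0$ is fixed, while $d$ and $k$ may depend on $n$. A typical observation has norm close to $\sqrt d$, so the effective upper bound on the densities is
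$$B=e^{M\sqrt d}.$$

## 2. Main results

We call an estimator $\hat f_k\in\mathcal C_k$ an *approximate MLE* if
$$P_n\log\hat f_k\ge\sup_{g\in\mathcal C_k}P_n\log g-\frac1n .\tag{1}$$
The value $k=\infty$ is allowed.

**Theorem 2.1.** *Suppose that $M\sqrt d/\log n\to\beta\in(0,\infty)$ and $n^{1/3}\le k\le\infty$. Then every approximate MLE satisfies*
$$\sup_{f\in\mathcal C}\mathbb E D(f\|\hat f_k)=n^{o(1)}\left(n^{-2/3}+\frac{\min(k,B,n)}n\right).\tag{2}$$
*The same is true with $h^2$ in place of $D$.*

In these dimensions no estimator improves on the exponent $2/3$ (Lemma 4.9). So the MLE with $\lceil n^{1/3}\rceil$ components has the optimal exponent for every $\beta$. The MLE over $\mathcal C$ has it only for $\beta\le1/3$, and has risk $n^{\beta-1+o(1)}$ for $1/3\le\beta\le1$. The point at which it stops converging can be located exactly.

**Theorem 2.2.** *Let $d=d_n$ be any sequence, and let $\hat f$ maximize the likelihood over $\mathcal C$. Then*
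$$\sup_{f\in\mathcal C}\mathbb ED(f\|\hat f)\to0\quad\text{if and only if}\quad e^{M\sqrt d}=o(n).$$
*Moreover, there are $c,C>0$ depending only on $M$ with the following property. If $\min(n,B)\ge C$ and $f=\phi_{\theta_0}$ with $|\theta_0|=M$, then*
$$\mathbb Eh^2(f,\hat f)\ge c\min(1,B/n)^8.\tag{3}$$

Theorem 2.1 transfers to a class that satisfies the hypotheses of Theorem 1.1.

**Corollary 2.3.** *Under the assumptions of Theorem 2.1, restrict each $\phi_\theta$ to the ball $\mathcal X=\{|x|\le\sqrt d+(\log n)^{2/3}\}$ and renormalize. The resulting class has bounds $a=n^{-\beta+o(1)}$ and $b=n^{\beta+o(1)}$, and its $k$-component MLE satisfies (2). If $k\ge n^{4\beta+2}$, so does the greedy estimator of [13] after $k$ steps.*

**Remark 2.4.** For the truncated class with $\beta\ge1/2$, the expected entropy integral in Theorem 1.1 equals $n^{o(1)}b/\sqrt n$. Hence, for $1/2\le\beta\le1$ and $k\ge b$, the entropy term of that theorem with $c_2=1$ is the worst-case risk of the MLE, up to $n^{o(1)}$. The same integral computed in $L^2(P)$ is only $O(\log n)$. So Theorem 1.1 becomes false if $d_n$ is replaced by the population distance and the constants are required to be $(b/a)^{o(1)}$.

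## 3. Discussion of the results

Theorem 2.1 shows where each of the two earlier bounds describes the MLE. For $n^{1/3}\le k\le\min(B,n)$ the risk grows linearly in $k$, as in [13]. Beyond $k=B$ it no longer depends on $k$, as in [15]. There is no conflict with Theorem 1.1, whose constants depend on $b$. Our example shows that an estimation bound valid for all $k$ must pay $\min(1,b/n)$, up to $n^{o(1)}$. This happens on a compact domain, for a class whose dimension and population entropy integral are powers of $\log n$.

The cause is that the component with mean $Mx_i/|x_i|$ has height about $B$ at $x_i$, although its $L^2(\gamma)$ norm is bounded. Such components raise the likelihood. To turn this into a risk bound, we must show that they cannot be added without moving the estimate away from the target. We do so in three ways:

- We construct a radial target that detects small amounts of mass near the boundary of $\Theta$ (Lemma 4.7).
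- When the tall components already dominate the fitted density at their sample points, we double their weights (Lemma 4.8).
- At the threshold of consistency, we use the first-order conditions in both the weights and the means.

For finite base classes, optimal rates were obtained by Dalalyan and Sebbar [8]. Chong, Nguyen and Nguyen [7] avoid the lower bound $a$ in Theorem 1.1 by modifying the divergence and the likelihood.

For Gaussian mixtures in *fixed* dimension, the known results favor leaving $k$ unrestricted. Saha and Guntuboyina [16] proved a nearly parametric rate. Wang and Li [19] showed that the unconstrained MLE attains the minimax rate $(\log n)^d/n$ for sub-Gaussian mixing distributions, matching the lower bound of [11]. They also give this upper bound for the MLE constrained to a fixed cube. Han, Shen and Wu [10] showed that the MLE constrained to a cube selects only polylogarithmically many components. In high dimension with *fixed* $k$, Doss, Wu, Yang and Zhou [9] proved that the minimax squared Hellinger risk over $\mathcal C_k$ is of order $d/n$. By Theorem 2.2, the MLE over $\mathcal C$ fails even for a single Gaussian once $d$ reaches $(\log n)^2/M^2$. To our knowledge, neither this threshold nor the lower bound $\min(k,B,n)/n$ was known.

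Suboptimality of minimum contrast estimators goes back to Birgé and Massart [4], whose examples have divergent entropy integrals. Our comparison of the likelihood near the target with the likelihood farther away is in the spirit of Chatterjee's analysis of convex least squares [6]. The upper bound localizes the Rademacher argument of [15], in the manner of [2], and uses the midpoint device of [4, 18]. Moment matching and the Jensen bound (4) below are standard for Gaussian mixtures [9, 20].

We do not determine the factor $n^{o(1)}$ in (2), and we say nothing about the greedy procedure when it is stopped early.

## 4. Proofs

Put $L=\log n$. Except in the proof of (3), we assume that $d\le KL^2$ for a fixed $K$ and that $n$ is large. We write $A\lesssim A'$ for $A\le n^{o(1)}A'$, where the factor is deterministic and uniform over targets and mixing distributions. A quantity is *negligible* if it is uniformly $O(n^{-p})$ for every $p$. The norm $\|\cdot\|$ is that of $L^2(\gamma)$. Set
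$$R=n^{-2/3},\qquad T=\exp(L^{2/3}),\qquad\rho=\sqrt d+L^{2/3}.$$
Note that $T\lesssim1$ and $\rho=O(L)$.

Let $m(G)$ be the mean of $G$. By Jensen's inequality,
$$f_G(x)\ge e^{m(G)\cdot x-M^2/2},\qquad\int f_G^p\,d\gamma\le e^{p(p-1)M^2/2}\quad(p\le0\text{ or }p\ge1).\tag{4}$$
Markov's inequality with $p=\pm\sqrt L$ shows that $\gamma(|\log f_G|>\frac12\log T)$ is negligible. By Gaussian concentration, so is $\gamma(||x|-\sqrt d|>L^{2/3})$. By (4) and Hölder's inequality, a fixed product of powers of mixtures has a negligible integral over any set of negligible $\gamma$-measure.

We split each mixture into a bounded part and a tall part:
$$f_G=g_G+s_G,\qquad g_G=\int\min(\phi_\theta,T)\,dG,\qquad s_G=\int(\phi_\theta-T)_+\,dG .$$
By the preceding remarks and Minkowski's inequality, $\|s_G\|$ is negligible. The values of $s_G$ at the sample points need not be.

**Lemma 4.1.** *For $f,g\in\mathcal C$ we have $D(f\|g)\lesssim\|f-g\|^2+n^{-4}$ and $\|f-g\|^2\lesssim h^2(f,g)+n^{-4}$. Also $D(f\|g)\le Ch(f,g)$, where $C$ depends only on $M$.*

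*Proof.* Recall that $D(f\|g)\le\int(f-g)^2/g\,d\gamma$. On the set where $f,g\in[1/T,T]$,
$$(f-g)^2/g\le T(f-g)^2,\qquad(f-g)^2\le4T(\sqrt f-\sqrt g)^2 .$$
The integrals over the complement are negligible. For the last claim, factor $|\sqrt f-\sqrt g|$ out of $(f-g)^2/g$ and apply Cauchy–Schwarz and (4). □

Let $\ell$ be the largest integer with $\binom{\lfloor KL^2\rfloor+\ell}{\ell}\le n^{1/3}/100$. Then $\ell\sim L/(3\log L)$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree at most $\ell$, and let $N$ be its rank.

The Hermite component of $\phi_\theta$ of degree $j$ is the coefficient of $z^j$ in $\exp(z\theta\cdot x-z^2|\theta|^2/2)$. Its squared norm is $|\theta|^{2j}/j!$. Therefore
$$N\le n^{1/3}/100,\qquad\tau:=\sup_\theta\|\phi_\theta-\Pi\phi_\theta\|^2=\sum_{j>\ell}\frac{M^{2j}}{j!}\lesssim n^{-1/3}.\tag{5}$$
For $|x|\le\rho$, Cauchy's estimate on the circle $|z|=1/\log L$ gives
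$$|\Pi\phi_\theta(x)|\le(\ell+1)(\log L)^\ell e^{M\rho/\log L+M^2/2}\lesssim1 .$$
In the same way, $|\nabla_\theta\Pi\phi_\theta(x)|\lesssim1$.

The next lemma is a form of iterated rounding (see [1, 3]).

**Lemma 4.2.** *Let $q\ge2N$ be an integer, and let $G=\sum_ip_i\delta_{\theta_i}$ be a finitely supported probability measure with all $p_i\le1/q$. There is a probability measure $G'=\sum_ip_i'\delta_{\theta_i}$ with all $p_i'\le1/q$, at most $2q$ nonzero weights, and $\|f_{G'}-f_G\|^2\le2\tau/q$. Consequently, every $f\in\mathcal C$ is within squared distance $3\tau/q$ of an element of $\mathcal C_{2q}$.*

*Proof.* Put $r_i=\phi_{\theta_i}-\Pi\phi_{\theta_i}$. Let $p'$ minimize
$$\Phi(p')=\Big\|\sum_i(p_i'-p_i)r_i\Big\|^2-2\tau\sum_ip_i'^2$$
subject to $0\le p_i'\le1/q$ and $\sum_i(p_i'-p_i)\Pi\phi_{\theta_i}=0$. Integrating the last constraint gives $\sum p_i'=1$.

Suppose that $J=\{i:0<p_i'<1/q\}$ has more than $2N$ elements. The directions supported on $J$ that preserve the linear constraints form a space of dimension greater than $|J|/2$. The Gram matrix of $(r_i)_{i\in J}$ has trace at most $\tau|J|$. So this space contains a unit vector $v$ with $\|\sum v_ir_i\|^2<2\tau$. Then $\Phi$ is strictly concave along $v$, which contradicts minimality.

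Hence at most $2N+q\le2q$ weights are nonzero. Since $\Phi(p')\le\Phi(p)\le0$, we get $\|f_{G'}-f_G\|^2\le2\tau\sum p_i'^2\le2\tau/q$. For the last claim, approximate $f$ by a finite mixture and split its atoms into repeated atoms of weight at most $1/q$. □

From now on $q=\lfloor\min(k,n)/4\rfloor$. For $k\ge n^{1/3}$ we have $q\ge2N$ and $\tau/q\lesssim R$.

Fix a target $f\in\mathcal C$, and put
$$u_G=g_G-f,\qquad E=\{x:|x|\le\rho,\ 1/T\le f(x)\le T\}.$$

**Theorem 4.3.** *Let $F(x,u)$ be measurable and vanish when $x\notin E$ or $u=0$. Suppose it is Lipschitz in $u\in[-f(x),T]$ with a constant $\lesssim1$. Then with probability at least $1-n^{-3}$, simultaneously for all $G$,*
$$|(P_n-P)F(\cdot,u_G)|\lesssim\sqrt R\,\|f_G-f\|+R .$$

*Proof.* For $r\ge1/n$, let $Z(r)$ be the supremum of the left side over $\|f_G-f\|\le r$. Write $P_n^\epsilon\psi=\frac1n\sum\epsilon_i\psi(x_i)$, where the $\epsilon_i$ are independent random signs. By Lemma A.1,
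$$\mathbb EZ(r)\lesssim\mathbb E\sup_{\|f_G-f\|\le r}|P_n^\epsilon(1_Eu_G)| .$$
With $\psi_\theta=\min(\phi_\theta,T)-\Pi\phi_\theta$, we have
$$u_G=\Pi(f_G-f)+\int\psi_\theta\,dG-(f-\Pi f).$$
Expand the first term in an orthonormal basis of the range of $\Pi$. Since $f\le T$ on $E$, it contributes at most $r\sqrt{TN/n}\lesssim r\sqrt R$. The third term contributes at most $\sqrt{T\tau/n}\lesssim R$.

The second term is linear in $G$, so it contributes at most $\mathbb E\sup_\theta|P_n^\epsilon(1_E\psi_\theta)|$. The functions $1_E\psi_\theta$ are bounded and Lipschitz in $\theta$, with constants $\lesssim1$. Their second moments are $\lesssim n^{-1/3}$ by (5). The ball $\Theta$ has a $1/n$-net with at most $n^{2d}$ points. Lemma A.2 therefore bounds this contribution by $n^{o(1)}(\sqrt{n^{-1/3}/n}+1/n)\lesssim R$.

Thus $\mathbb EZ(r)\lesssim r\sqrt R+R$. On the same set of $G$, we have $|F(\cdot,u_G)|\lesssim1$ and $PF(\cdot,u_G)^2\lesssim r^2$. Lemma A.3 with $t=4L$ gives $Z(r)\lesssim r\sqrt R+R$ with probability at least $1-n^{-4}$. The diameter of $\mathcal C$ is bounded, so a union bound over $O(L)$ dyadic values of $r$ finishes the proof. □

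**Lemma 4.4.** *With probability $1-O(n^{-3})$, every $x_i$ lies in $E$ and has $|x_i|\ge\sqrt d-L^{2/3}$, and*
$$\sup_\theta\#\{i:\phi_\theta(x_i)>T\}\le2d+4 .$$
*On this event, for every $k\le\infty$ and every $G$ supported on at most $k$ points,*
$$P_ns_G\lesssim\frac1n\int e^{|\theta|\sqrt d}\,dG,\qquad P_n\log\Big(1+\frac{s_G}f\Big)\lesssim\frac{\min(k,B,n)}n .\tag{6}$$

*Proof.* The conditions on the individual $x_i$ fail with negligible probability. If $|x|\le\rho$ and $\phi_\theta(x)>T$, then $\phi_{\theta'}(x)>T/2$ at the nearest point $\theta'$ of the above net. For fixed $\theta'$, the latter event has probability at most $n^{-2}$. So it occurs for $2d+4$ of the observations with probability at most $n^{-2d-4}$. Now sum over the net.

The first bound in (6) follows from $\phi_\theta(x_i)\le e^{|\theta|\rho}\lesssim e^{|\theta|\sqrt d}$. It also gives the bound $B/n$ for the logarithm, because $f(x_i)\ge1/T$. Finally, at most $\min((2d+4)k,n)$ of the logarithms are nonzero, and each is $O(L)$. □

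Let $\Omega$ be the event on which Lemma 4.4 holds and Theorem 4.3 holds for the three functions
$$1_E\log\Big(1+\frac u{2f}\Big),\qquad1_E\frac uf,\qquad1_Eu^2 .$$
Its probability is $1-O(n^{-3})$.

We first prove the upper bound in Theorem 2.1. It requires only $d\le KL^2$ and $k\ge n^{1/3}$.

*Proof.* By concavity, and since $1+u_G/(2f)\ge1/2$,
$$\frac12\log\frac{f_G}f\le\log\frac{f+f_G}{2f}\le\log\Big(1+\frac{u_G}{2f}\Big)+\log\Big(1+\frac{s_G}f\Big).$$
Since $g_G\le f_G$,
$$P\Big[1_E\log\Big(1+\frac{u_G}{2f}\Big)\Big]\le-D\Big(f\Big\|\frac{f+f_G}2\Big)+P(E^c)\log2\le-\frac{h^2(f,f_G)}{16}+P(E^c)\log 2 .$$
Apply Theorem 4.3 and Lemma 4.1, and absorb the term $n^{o(1)}\sqrt R\,h$ by the arithmetic–geometric mean inequality. On $\Omega$, for all $G$,
$$\frac{h^2(f,f_G)}{32}\le\frac12P_n\log\frac f{f_G}+P_n\log\Big(1+\frac{s_G}f\Big)+n^{o(1)}R .\tag{7}$$

By Lemmas 4.1 and 4.2, there is a nonrandom $f_k\in\mathcal C_k$ with $D(f\|f_k)\lesssim R$. By (1), $P_n\log(f/\hat f_k)\le P_n\log(f/f_k)+1/n$. The second moment of $\log(f/f_k)$ is bounded by (4), so
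$$\mathbb E\big[1_\Omega P_n\log(f/f_k)\big]\le D(f\|f_k)+O(n^{-3/2}).$$
Taking expectations in (7) and using (6) gives the bound for $h^2$. Lemma 4.1 gives it for $D$. □

We turn to the lower bound, and assume in Lemmas 4.5–4.9 that $M\sqrt d/L\to\beta\in(0,\infty)$ and $k\ge n^{1/3}$.

**Lemma 4.5.** *On $\Omega$, the following hold for all $G$, with $\varepsilon=\|f_G-f\|$:*
$$|P_n(u_G/f)|\lesssim\varepsilon\sqrt R+R,\qquad P_nu_G^2\lesssim\varepsilon^2+R,\tag{8}$$
$$P_n\log\frac{f_G}f\lesssim\varepsilon\sqrt R+R+\frac1n\int e^{|\theta|\sqrt d}\,dG .\tag{9}$$
*If $f$ has mean zero and $\varepsilon\le1/\rho$, then also $g_G(x_i)\gtrsim1$ for all $i$, and*
$$P_n\log\frac{f_G}f\ge\frac1{2T}P_n\min(s_G,1)-n^{o(1)}(\varepsilon^2+R).\tag{10}$$

*Proof.* The quantity $P(1_Eu_G/f)=\int_E(f_G-f-s_G)\,d\gamma$ is negligible, and $P(1_Eu_G^2)\lesssim\varepsilon^2+R$. So (8) follows from Theorem 4.3. Inequality (9) follows from $\log y\le y-1$, (8) and (6).

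If $f$ has mean zero, then $m(G)=\int x(f_G-f)\,d\gamma$, so $|m(G)|\le\varepsilon\le1/\rho$. Under $G$, the variable $\theta\cdot x_i$ has mean at least $-1$ and is at most $M\rho$. It is therefore at least $-2$ with probability at least $1/(M\rho+2)$. This gives $g_G(x_i)\gtrsim1$. Finally, $\log y\ge(y-1)-(y-1)^2/y$ and $g_G\le T$ give
$$\log\frac{f_G}f=\log\frac{g_G}f+\log\Big(1+\frac{s_G}{g_G}\Big)\ge\frac{u_G}f-\frac{u_G^2}{fg_G}+\frac{\min(s_G,1)}{2T}.$$
Now (10) follows from (8). □

Call a distribution *radial* if it is invariant under all orthogonal maps. Let $U$ be uniform on the sphere $|\theta|=M$. The next lemma produces a $k$-component mixture with a large likelihood.

**Lemma 4.6.** *Let $G_0,G_1$ be radial, with $G_1\ge\omega U$ for some $\omega\gtrsim1$, and with $\|f_{G_1}-f_{G_0}\|\lesssim\delta$. Let $w\in(0,1)$ satisfy $wB\le\min(k,n)$ and $w\delta\le n^{-\eta}$ for a fixed $\eta>0$. If $f=f_{G_0}$, then with probability tending to one,*
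$$\sup_{g\in\mathcal C_k}P_n\log\frac gf\ge n^{-o(1)}\frac{wB}n-n^{o(1)}(w^2\delta^2+R).$$

*Proof.* The points $\theta_i=Mx_i/|x_i|$ are independent with law $U$. Their empirical measure $U_n$ satisfies $\mathbb E\|f_{U_n}-f_U\|^2\le e^{M^2}/n$. We may therefore work on $\Omega\cap\{\|f_{U_n}-f_U\|^2\le R\}$.

Apply Lemma 4.2 to $U_n$. It gives $U'=\sum p_i\delta_{\theta_i}$ with at most $2q$ atoms, with $p_i\le1/q$, and with $\|f_{U'}-f_U\|^2\lesssim R$. Write
$$(1-w)G_0+wG_1=w\omega U+(1-w\omega)G_2,$$
where $G_2$ is a probability measure. By the same lemma, some $G_2'$ with at most $2q$ atoms has $\|f_{G_2'}-f_{G_2}\|^2\lesssim R$. Then $G=w\omega U'+(1-w\omega)G_2'$ has at most $k$ atoms, and
$$\|f_G-f\|^2\lesssim w^2\delta^2+R .$$
In particular, (10) applies. Since $\beta>0$,
$$s_G(x_i)\ge w\omega p_i\big(e^{M|x_i|-M^2/2}-T\big)\gtrsim wp_iB .$$
Also $wp_iB\le wB/q\le5$. Hence $\min(s_G(x_i),1)\gtrsim wp_iB$. Summing over $i$ gives $P_n\min(s_G,1)\gtrsim wB/n$. □

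We now construct a target for which mass near the boundary of $\Theta$ can be added at a prescribed cost, and at essentially no smaller cost.

**Lemma 4.7.** *Fix $\alpha>0$ and put $\delta=n^{-\alpha}$. There are radial $G_0,G_1$ such that $G_1\ge\omega U$ with $\omega\gtrsim1$, $\|f_{G_1}-f_{G_0}\|\lesssim\delta$, and*
$$G(|\theta|>M/3)\lesssim\|f_G-f_{G_0}\|/\delta\qquad\text{for every }G.\tag{11}$$

*Proof.* A radial distribution is determined by the law $\nu$ of $t=|\theta|^2/M^2\in[0,1]$. Expand $\int\phi_\theta\phi_{\theta'}\,d\gamma=e^{\theta\cdot\theta'}$ and use the moments of the uniform law on a sphere. For radial $G,G'$ this gives
$$\|f_G-f_{G'}\|^2=\sum_{j\ge1}a_j\Big(\int t^j\,d(\nu-\nu')\Big)^2,\qquad a_j=\frac{M^{4j}}{2^jj!\,d(d+2)\cdots(d+2j-2)} .\tag{12}$$
If only $G'$ is radial, (12) holds with "$\ge$". Indeed, averaging over orthogonal maps is a contraction of $L^2(\gamma)$ that fixes $f_{G'}$ and preserves $\nu$.

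Let $m=2\lceil\alpha L/(3\log L)\rceil$. Since $d$ is of order $L^2$, we have $\log(1/a_m)\sim3m\log L$, so $a_m=\delta^2n^{o(1)}$. Also $a_{j+1}\le a_j/2$ for all $j$, and $C^m\lesssim1$ for each fixed $C$.

Take the nodes $t_i=i/(20m)$ for $0\le i<m$, and $t_m=1$. The divided difference coefficients $c_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ have signs $(-1)^i$ and satisfy $\sum_ic_it_i^j=0$ for $0\le j<m$. With $Z=\frac12\sum|c_i|$, define $G_0$ and $G_1$ by
$$\nu_0=\frac1Z\sum_{i\text{ odd}}|c_i|\delta_{t_i},\qquad\nu_1=\frac1Z\sum_{i\text{ even}}|c_i|\delta_{t_i}.$$
These are probability measures whose moments of order less than $m$ agree. By (12), $\|f_{G_1}-f_{G_0}\|^2\le2a_m$. Moreover $1\le c_m\le2^m$, and
$$\sum_{i<m}|c_i|\le\sum_{i<m}\frac{2(20m)^{m-1}}{i!\,(m-1-i)!}=\frac{2(40m)^{m-1}}{(m-1)!}\le C^m .$$
So $G_1\ge\omega U$ with $\omega=c_m/Z\gtrsim1$.

Finally, let $W(t)=\prod_{i\text{ odd}}(t-t_i)^2$. This nonnegative polynomial has degree $m$ and vanishes on the support of $\nu_0$. It is at least $20^{-m}$ for $t>1/9$, and the absolute values of its coefficients sum to at most $2^m$. By the inequality form of (12),
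$$20^{-m}G(|\theta|>M/3)\le\int W\,d(\nu-\nu_0)\le2^ma_m^{-1/2}\|f_G-f_{G_0}\| .\qquad\square$$

For the standard Gaussian target, any substantial gain in likelihood made by the MLE forces a comparable error.

**Lemma 4.8.** *Let $f=1$. On $\Omega$, every $\hat f_k$ satisfying (1) has*
$$P_n\log\hat f_k\lesssim\|\hat f_k-1\|^2+R .$$

*Proof.* Put $S(G)=P_n\log(1+s_G)$ and $e(G)=\|f_G-1\|^2+R$. Suppose that $\|f_G-1\|\le1/\rho$, and write
$$\log f_G=\log(1+s_G)+\log\Big(1+\frac{u_G}{1+s_G}\Big).$$
At the sample points, the argument of the last logarithm is at least $\min(g_G,1)\gtrsim1$. So this logarithm differs from $u_G/(1+s_G)$ by at most $n^{o(1)}u_G^2$. Also
$$\Big|\frac{u_G}{1+s_G}-u_G\Big|=|u_G|\frac{s_G}{1+s_G}\le|u_G|\sqrt{\log(1+s_G)} .$$
By (8) and Cauchy–Schwarz,
$$|P_n\log f_G-S(G)|\lesssim e(G)+\sqrt{e(G)S(G)} .\tag{13}$$

Now write $\hat f_k=f_G$, with $G$ supported on at most $k$ points, and let $\varepsilon=\|f_G-1\|$. If $\varepsilon>L^{-5}$, the lemma follows from $P_n\log f_G\le M\rho$. So assume $\varepsilon\le L^{-5}$.

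Let $A=\{\theta:|\theta|\ge1/\rho\}$ and $v=G(A)$. Then
$$v\le\rho^2\int|\theta|^2\,dG=\rho^2\int(|x|^2-d)(f_G-1)\,d\gamma\le\rho^2\sqrt{2d}\,\varepsilon=O(L^3\varepsilon).$$
In particular $v<1/2$. Define
$$G'=(1-2v)\delta_0+2G|_A .$$
Since $G$ has mass outside $A$, the measure $G'$ is also supported on at most $k$ points. We have $\|f_{G'}-1\|=O(v)$. Hence (13) applies to $G'$, and $e(G')\lesssim e(G)$.

Components outside $A$ are smaller than $T$ at all sample points, so $s_{G'}(x_i)=2s_G(x_i)$. Thus $S(G')\le2S(G)$. For $s\ge0$,
$$\log(1+2s)-\log(1+s)\ge\frac s{2(1+s)}\ge\frac{\log(1+s)}{2(1+\log(1+s))}.$$
As $\log(1+s_G(x_i))=O(L)$, it follows that $S(G')-S(G)\gtrsim S(G)$.

On the other hand, (1) and (13) give $S(G')-S(G)\lesssim e(G)+\sqrt{e(G)S(G)}$. Therefore $S(G)\lesssim e(G)$, and one more application of (13) finishes the proof. □

The term $n^{-2/3}$ comes from a standard hypercube argument.

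**Lemma 4.9.** *Every density estimator $\tilde f$ satisfies $\sup_{f\in\mathcal C}\mathbb Eh^2(f,\tilde f)\gtrsim R$.*

*Proof.* Projecting $\tilde f$ onto $\mathcal C$ at most doubles its Hellinger error. By Lemma 4.1, it therefore suffices to bound $\mathbb E\|\tilde f-f\|^2$ from below for $\tilde f\in\mathcal C$.

Let $j$ be the least integer with $\binom dj\ge n^{1/3}$, so that $j\sim L/(3\log L)$. Choose $Q=\lfloor n^{1/3}\rfloor$ distinct subsets $S\subset\{1,\dots,d\}$ of size $j$, and put $t=M/\sqrt j$. Writing $x^{(i)}$ for the coordinates of $x$, let
$$\chi_S=e^{-M^2/2}\prod_{i\in S}\cosh(tx^{(i)}),\qquad\xi_S=e^{-M^2/2}\prod_{i\in S}\sinh(tx^{(i)}).$$
The $\xi_S$ are orthogonal, with squared norm $\sigma=(\sinh t^2)^j=n^{-1/3+o(1)}$. For $v\in\{\pm1\}^Q$ and $0<\lambda\le1$, put
$$f_v=\frac1Q\sum_S(\chi_S+\lambda v_S\xi_S).$$
This is the mixture obtained by choosing $S$ uniformly, then choosing $y\in\{\pm1\}^S$ with probability $2^{-j}(1+\lambda v_S\prod y_i)$, and setting $\theta=ty$ on $S$ and zero elsewhere. Its mean is zero, so $f_v\ge e^{-M^2/2}$ by (4).

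For neighboring $v,v'$ we get $D(f_v\|f_{v'})\le4e^{M^2/2}\lambda^2\sigma/Q^2$. This is at most $1/n$ for some $\lambda\gtrsim1$. Lemma A.4 and Bessel's inequality give the lower bound $c\lambda^2\sigma/Q\gtrsim R$. □

We can now prove the lower bound in Theorem 2.1.

*Proof.* It suffices to treat $h^2$. Passing to subsequences, we may assume that $\log\min(k,B,n)/L\to\zeta$, where $\zeta\le\min(\beta,1)$. If $\zeta\le1/3$, Lemma 4.9 applies. Otherwise fix $0<\eta<\zeta-1/3$ and put $w=n^{\zeta-\beta-\eta}$. Choose $G_0,G_1,\delta$ as follows.

- If $\zeta>2\beta-1$, use Lemma 4.7 with $\alpha=(1+\zeta-2\beta)/2$.
- If $\zeta\le2\beta-1$, take $G_0=\delta_0$, $G_1=U$ and $\delta=1$.

In both cases $wB=n^{\zeta-\eta+o(1)}\le\min(k,n)$ and $w^2\delta^2\le n^{\zeta-1-2\eta}$. Let $f=f_{G_0}$ and $\varepsilon=\|\hat f_k-f\|$. By Lemma 4.6 and (1), with probability tending to one, $\Omega$ holds and
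$$P_n\log(\hat f_k/f)\gtrsim n^{\zeta-1-\eta}.\tag{14}$$
The right side exceeds $R$ by a positive power of $n$.

In the first case $\beta<1$, so $B^{1/3}/n\lesssim R$. Combining (14), (9) and (11),
$$n^{\zeta-1-\eta}\lesssim\varepsilon\sqrt R+\frac Bn\cdot\frac\varepsilon\delta .$$
Hence
$$\varepsilon^2\gtrsim\min\big(n^{2\zeta-4/3-2\eta},\,w^2\delta^2\big)=n^{\zeta-1-2\eta}.$$

In the second case, (14) and Lemma 4.8 give $\varepsilon^2\gtrsim n^{\zeta-1-\eta}$.

By Lemma 4.1, $\mathbb Eh^2(f,\hat f_k)\gtrsim n^{\zeta-1-2\eta}$ in both cases. Since $\eta$ can be arbitrarily small, the theorem follows. □

We next prove Theorem 2.2.

*Proof.* We begin with (3). Here $d$ is arbitrary, and $c,C$ depend only on $M$.

Write $\hat f=f_G$ and $r_\theta=\phi_\theta/\hat f$. Differentiating the likelihood toward $\phi_\theta$ gives $P_nr_\theta\le1$ for every $\theta$. Since $\int r_\theta\,dG=1$, equality holds for $G$-almost every $\theta$. These are Lindsay's conditions [14].

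Each $\theta$ for which equality holds maximizes $P_nr_\theta$ over the ball. The gradient there is $P_n[(x-\theta)r_\theta]$. Hence
$$P_n[xr_\theta]=\lambda_\theta\theta,\qquad\text{where }\lambda_\theta\ge1,\text{ and }\lambda_\theta=1\text{ if }|\theta|<M .$$
In both the interior and the boundary case,
$$P_n\Big[r_\theta\log\frac{r_\theta}{r_{\theta_0}}\Big]=\lambda_\theta\,\theta\cdot(\theta-\theta_0)+\frac{M^2-|\theta|^2}2=\frac{\lambda_\theta}2|\theta-\theta_0|^2 .$$
Pinsker's inequality applies after placing the missing mass of $r_{\theta_0}P_n$ at an extra point. It gives
$$P_n|r_\theta-r_{\theta_0}|\le\sqrt{\lambda_\theta}\,|\theta-\theta_0| .$$
If $\theta\cdot\theta_0\ge M^2/2$, then $\lambda_\theta\le2M^{-2}P_n[|\theta_0\cdot x|r_\theta]$. Otherwise $|\theta-\theta_0|\ge M/2$, and we use $P_n|r_\theta-r_{\theta_0}|\le2\le4|\theta-\theta_0|/M$. Integrating against $G$ and applying Cauchy–Schwarz,
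$$\Delta:=P_n|1-f/\hat f|\le C\big(1+P_n|\theta_0\cdot x|\big)^{1/2}\Big(\int|\theta-\theta_0|^2\,dG\Big)^{1/2}.$$
Because $|\theta_0|=M$,
$$\int|\theta-\theta_0|^2\,dG\le2\big(M^2-\theta_0\cdot m(G)\big)=2\int\theta_0\cdot x\,(f-\hat f)\,d\gamma\le Ch(f,\hat f).$$
Therefore
$$\mathbb E\Delta\le C\big(\mathbb Eh^2(f,\hat f)\big)^{1/4}.\tag{15}$$

To bound $\Delta$ from below, put $\theta_j=Mx_j/|x_j|$ and $Y=\frac1n\sum_j\phi_{\theta_j}/f$. For any $A>1$, Lindsay's inequality gives
$$1\ge P_n[Yf/\hat f]\ge P_n\min(Y,A)-A\Delta .$$
By exchangeability, $A\,\mathbb E\Delta\ge\mathbb E\min(Y(x_1),A)-1$.

Write $Y(x_1)=Y'+Y''$, where $Y''=e^{M|x_1|-\theta_0\cdot x_1}/n$ is the term $j=1$. The other $\theta_j$ are independent of $x_1$, so $\mathbb EY'=1-1/n$ and $\mathbb EY'^2\le e^{4M^2}$. With probability at least $1/2$ we have $M|x_1|-\theta_0\cdot x_1\ge M\sqrt d-C$. So $\mathbb E\min(Y'',1)\ge c_0p$, where $p=\min(1,B/n)$ and $c_0=c_0(M)>0$. Since $\min(Y'+Y'',A)\ge\min(Y',A-1)+\min(Y'',1)$,
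$$A\,\mathbb E\Delta\ge c_0p-\frac1n-\frac{e^{4M^2}}{A-1}.$$
Suppose $\min(n,B)\ge4/c_0$, and take $A=1+4e^{4M^2}/(c_0p)$. Then $\mathbb E\Delta\ge cp^2$, and (15) gives (3). In particular, $B=o(n)$ is necessary for consistency.

Conversely, let $B=o(n)$. Then $d\le L^2/M^2$ for large $n$, and we may assume that $M\sqrt d/L\to\beta\in[0,1]$. If $\beta<1$, the upper bound proved after Lemma 4.4 gives consistency.

Let $\beta=1$. For $i\ne j$, the vector $x_i+x_j$ is within $2M$ of a vector with law $N(0,2I_d)$. So, outside an event of negligible probability, $|x_i+x_j|\le1.6\sqrt d$ for all $i\ne j$. The sets
$$\Theta_i=\{\theta\in\Theta:\theta\cdot x_i>0.8M\sqrt d\}$$
are then disjoint. Hence the numbers $p_i=G(\Theta_i)$ sum to at most one, for every $G$.

Let $s_i'$ be the contribution of $\Theta\setminus\Theta_i$ to $s_G(x_i)$, so that $s_G(x_i)\le s_i'+p_ie^{M|x_i|}$. On $\Omega$, Lemma 4.4 gives $\sum_is_i'\le(2d+4)B^{0.8}$. Using $\log(1+y+z)\le y+\sqrt z$ and Cauchy–Schwarz,
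$$P_n\log\Big(1+\frac{s_G}f\Big)\le n^{-0.2+o(1)}+\Big(\frac1nP_n\frac{e^{M|x|}}f\Big)^{1/2}.$$
By Gaussian concentration, $P(e^{M|x|}/f)=\int e^{M|x|}\,d\gamma\le e^{M^2/2}B$. Since $P_n\log(f/\hat f)\le0$, inequality (7) now gives
$$\mathbb Eh^2(f,\hat f)\le C\sqrt{B/n}+n^{-0.2+o(1)}\to0,$$
uniformly in $f$. The last claim of Lemma 4.1 transfers this to $D$. □

It remains to prove Corollary 2.3 and Remark 2.4.

*Proof.* The normalizing constants differ negligibly from one, uniformly in $\theta$. This gives the stated values of $a$ and $b$. It also shows that the truncated and untruncated mixtures with the same $G$ have negligibly different logarithms on $\mathcal X$.

Consequently, a mixing distribution that maximizes the truncated average log-likelihood to within $1/(2n)$ satisfies (1) in the untruncated model. On samples that leave $\mathcal X$, extend the estimator by any approximate MLE. The two laws of the sample differ negligibly in total variation. The two losses are bounded and, by (4), differ negligibly. So (2) transfers.

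By the likelihood inequality of Li and Barron, in the form recalled in [15, Sect. 4], the greedy estimator maximizes the average log-likelihood over $\mathcal C$ to within
$$\frac{4b^2}{a^2k}\log\frac{3\sqrt e\,b}a .$$
This is at most $1/(2n)$ when $k\ge n^{4\beta+2}$, which proves the corollary.

For the remark, Lemma 4.4 gives $\sup_\theta P_n\phi_\theta^2\lesssim1+B^2/n$ with probability $1-O(n^{-3})$. For every sample in $\mathcal X$, the covering numbers are at most $(1+n^C/\epsilon)^d$. So the expected entropy integral is $\lesssim1+B/\sqrt n$. In the other direction, the entropy integral is at least a constant times the $d_n$-diameter of the class. With probability tending to one this diameter is $\gtrsim B/\sqrt n$, as one sees by comparing $\theta=Mx_1/|x_1|$ with $\theta=0$. Finally, (4) and Hölder's inequality show that the parametrization is Lipschitz into $L^2(P)$ with a constant depending only on $M$. So the population entropy integral is $O(\sqrt d)=O(\log n)$. □

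## 5. Appendix A

We collect the standard results used above. The constants $c,C$ are absolute, and $\mathcal F$ denotes a pointwise separable class of bounded measurable functions.

**Lemma A.1** (Symmetrization and contraction [12]). *If $F(x,\cdot)$ is $\Lambda$-Lipschitz and $F(x,0)=0$ for every $x$, then*
$$\mathbb E\sup_{u\in\mathcal F}|(P_n-P)F(\cdot,u)|\le4\Lambda\,\mathbb E\sup_{u\in\mathcal F}|P_n^\epsilon u| .$$

**Lemma A.2** (Bernstein's maximal inequality [5]). *If $|\psi_j|\le A$ and $P\psi_j^2\le\sigma^2$ for $j\le J$, then*
$$\mathbb E\max_{j\le J}|P_n^\epsilon\psi_j|\le C\left(\sigma\sqrt{\frac{\log2J}n}+\frac{A\log2J}n\right).$$

**Lemma A.3** (Talagrand's inequality [5]). *Suppose $|\psi|\le A$ and $P\psi^2\le\sigma^2$ for all $\psi\in\mathcal F$, and let $Z=\sup_{\psi\in\mathcal F}|(P_n-P)\psi|$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$Z\le C\big(\mathbb EZ+\sigma\sqrt{t/n}+At/n\big).$$

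**Lemma A.4** (Assouad's lemma [17]). *Let $f_v$, $v\in\{\pm1\}^Q$, be densities with $D(f_v\|f_{v'})\le1/n$ whenever $v$ and $v'$ differ in one coordinate. Then every estimator of $v$ from $n$ observations has expected Hamming error at least $cQ$ for some $v$.*

## References

[1] N. Bansal, On a generalization of iterated and randomized rounding, in *Proc. 51st ACM Symposium on Theory of Computing* (2019).

[2] P.L. Bartlett, O. Bousquet and S. Mendelson, Local Rademacher complexities. *Ann. Stat.* **33** (2005) 1497–1537.

[3] J. Beck and T. Fiala, "Integer-making" theorems. *Discrete Appl. Math.* **3** (1981) 1–8.

[4] L. Birgé and P. Massart, Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** (1993) 113–150.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities.* Oxford University Press (2013).

[6] S. Chatterjee, A new perspective on least squares under convex constraint. *Ann. Stat.* **42** (2014) 2340–2381.

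[7] M.C. Chong, H.D. Nguyen and T. Nguyen, Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. *Trans. Mach. Learn. Res.* (2024).

[8] A.S. Dalalyan and M. Sebbar, Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.* **1** (2018) 1–35.

[9] N. Doss, Y. Wu, P. Yang and H.H. Zhou, Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Stat.* **51** (2023) 62–95.

[10] Y. Han, Y. Shen and Y. Wu, Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026).

[11] A.K.H. Kim and A. Guntuboyina, Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16** (2022) 1461–1484.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces.* Springer (1991).

[13] J. Li and A. Barron, Mixture density estimation, in *Advances in Neural Information Processing Systems 12* (1999).

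[14] B.G. Lindsay, The geometry of mixture likelihoods: a general theory. *Ann. Stat.* **11** (1983) 86–94.

[15] A. Rakhlin, D. Panchenko and S. Mukherjee, Risk bounds for mixture density estimation. *ESAIM: PS* **9** (2005) 220–229.

[16] S. Saha and A. Guntuboyina, On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Stat.* **48** (2020) 738–762.

[17] A.B. Tsybakov, *Introduction to Nonparametric Estimation.* Springer (2009).

[18] S.A. van de Geer, *Empirical Processes in M-Estimation.* Cambridge University Press (2000).

[19] X. Wang and Z. Li, Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728 (2026).

[20] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* **48** (2020) 1981–2007.
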